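# A Worst-Case Speed Limit for ML-EM and Its Continuous Analog: One Backprojection per Unit Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-likelihood expectation-maximization (ML-EM) algorithm is the multiplicative Euler discretization, with unit step, of a continuous-time image reconstruction (CIR) system. This suggests that a better discretization might reach the same image with fewer backprojections. We prove that, in the worst case, no fixed fraction of them can be saved. For every $\varepsilon\in(0,1/2)$ and all large $T$, approximating the CIR image at time $T$, or the $T$th ML-EM iterate, to a fixed accuracy can require more than $(1-\varepsilon)T$ successive backprojections. The bound holds from the uniform initial image. It applies to randomized methods that know the matrix, have unlimited computing power, and obtain a prescribed polynomial number of exact linear functionals of the data in each round. For ML-EM the constant is sharp. The same bound holds for passes over the data, in their stored order, with a prescribed polynomial amount of memory. The hard problems have dimensions polynomial in $T$. They use general nonnegative matrices, many more rays than pixels, and counts of exponentially different sizes.

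## 1. Introduction

In emission tomography, the ML-EM algorithm [1] is normally stopped before it converges, since early stopping limits noise. The image of interest is therefore a point on the trajectory. Ordered subsets (OS-EM) [2] and power factors [3, 4] are used to reach approximately that point sooner. Tateishi, Yamaguchi, Abou Al-Ola, and Yoshinaga [5] identified the power factor with the step size in a multiplicative Euler discretization of a differential equation, the CIR system. They proposed designing reconstruction methods as accurate discretizations of this system and tested a third-order Runge-Kutta (RK) method. Their proposal raises a basic question: how much CIR time can one backprojection cover?

For linear iterations, there is no bound. Chebyshev polynomials reproduce $T$ steps of a symmetric linear contraction, to fixed accuracy, with $O(\sqrt T)$ matrix products [6]. Likewise, stabilized RK methods have real stability intervals quadratic in their number of stages [7]. For ML-EM, the available theory addresses other questions. It includes local stability for exponents above one [8] and $O(1/T)$ bounds on the likelihood gap; see [9] for a recent treatment. The lower bound for Bregman methods in [10] concerns objective values over the whole class of relatively smooth functions. We know of no earlier lower bound on the number of backprojections needed to approximate the ML-EM image.

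In this paper, we show that the worst-case answer is at most one unit of time, asymptotically (Theorem 6). The target is the image at time $T$ of the system without subsets, started from a uniform image. The theorem covers every method that accesses the data in one of the two ways defined in Section 2. In particular, an explicit $S$-stage RK method that follows the CIR system on all problems cannot use a fixed step larger than $S$. The hard matrices are not discretized Radon transforms, and we make no claim about typical clinical data.

The proof constructs a likelihood on which both ML-EM and the CIR system perform almost one table lookup per unit time. The address of each lookup is the result of the previous one. The last result is then amplified until it decides where nearly all the activity lies.

Embedding a sequential computation to rule out fast-forwarding is familiar from Hamiltonian simulation [11], and computations have also been embedded in online gradient descent [12]. Our information bound is a version of the pointer-chasing argument of Nisan and Wigderson [13]; see [14] for its use with data streams. Limiting the information in exact linear measurements by Gaussian noise is an idea used in [15]. The alternating layers below resemble precharged logic circuits [16]. The new part is the realization of the lookups, at full speed and with a macroscopic effect, by a fixed Poisson likelihood.

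## 2. System Description

Let $A\in R_+^{I\times J}$ have unit column sums and no zero row, and let $y\in R_{++}^I$ be the data. For $x\in R_{++}^J$, put

$$
r_j(x)=\sum_{i=1}^I\frac{A_{ij}y_i}{(Ax)_i},\qquad q_j(x)=x_jr_j(x). \tag{1}
$$

The CIR system of [5] with one subset and the ML-EM algorithm are, respectively,

$$
\frac{dx_j}{dt}=x_j\log r_j(x),\qquad\qquad x_j(t+1)=q_j(x(t)). \tag{2}
$$

The first has a globally Lipschitz vector field in the variables $\log x_j$, so its solutions exist for all time. In both systems, $\log x_j$ changes at the rate $\log r_j$. We treat them together, with time restricted to integers for ML-EM.

A *method* knows $A$, may use random numbers, and has unlimited computing power. It accesses $y$ in *rounds*, all of one of the following two kinds.

- **Linear access.** It chooses up to $J^p$ linear functionals, depending on earlier answers, and receives their exact values at $y$.
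- **Sequential access.** It reads $y_1,\dots,y_I$ in this order. It retains at most $J^p$ bits between consecutive entries and between rounds.

Here $p\ge1$ is any fixed integer. Since (1) is linear in $y$, a backprojection takes one round of linear access.

We now describe the hard problems. A *ray* is written $(\text{count};\ \text{linear form})$. By (1), each ray divides its count among the pixels in proportion to their terms in its form, and $q_j$ is the sum of the shares received by pixel $j$. For now we choose the forms freely and allow unequal initial values. Proposition 4 restores unit column sums and a uniform start.

**Parameters.** Fix $\varepsilon\in(0,1/2)$ and $p$, and let the integer $T$ tend to infinity. Positive constants $c,C$ and implied constants depend only on $\varepsilon$ and $p$. Put

$$
\begin{gathered}
E=\lceil 2/\varepsilon\rceil,\qquad w_\nu=\frac{T}{6^\nu E}\quad(0\le\nu\le11),\qquad N=T^{30\cdot6^{11}E-14},\qquad \delta=1/N,\\
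n=\lceil\sqrt T\rceil,\qquad \Gamma=24n,\qquad \Omega=T^T.
\end{gathered}\tag{3}
$$

Let $K$ be the least odd integer above $(1-\varepsilon)T$, and let $P=2^b$ be the least power of two above $N^{p+1}$. Thus $N$ and $P$ are polynomial in $T$, while $\Omega$ exceeds every fixed power of $T$. Every pixel starts at $\delta$ unless stated otherwise.

**Unit and starter.** A pixel $x_*$ starts at $1/T$, and we write $u=Tx_*$. It will stay almost constant. A pixel $x_s$ will decay and start the computation. Their rays are

$$
(1/T;\ x_*),\qquad (T^{-2};\ u+T^2x_s/\Omega). \tag{4}
$$

**Layers.** For $1\le k\le K$, layer $k$ has $2b$ pixels $j=(k,\ell,\beta)$, where $1\le\ell\le b$ and $\beta\in\{0,1\}$. Put $m_k=\Omega^{-10\Gamma k}$ and $\xi_j=x_j/m_k$. For $v\in\{0,1\}^b$, define

$$
\Sigma_k(v)=\sum_{\ell=1}^b\xi_{(k,\ell,1-v_\ell)},\qquad
H_k(v)=\begin{cases}\Omega^4\,\Sigma_{k-1}(v)+\Omega^{4\Gamma}x_s,&k\text{ odd},\\ \Omega^{\Gamma-4}\,\Sigma_{k-1}(v),&k\text{ even},\end{cases}\tag{5}
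$$

with $\Sigma_0=0$. Pixel $j$ of layer $k$ has the rays

$$
(m_k\Omega^{-\Gamma};\ x_j),\qquad (m_k\alpha_{j,v};\ \xi_j+H_k(v)),\quad v\in\{0,1\}^b. \tag{6}
$$

In layer 1, only $v=0$ is used.

The numbers $\alpha_{j,v}$ are the only data that vary. They *encode* maps $f_1,\dots,f_K$ of $\{0,1\}^b$ into itself if, for $j=(k,\ell,\beta)$,

$$
\alpha_{j,v}\in\begin{cases}[1,2],&f_k(v)_\ell=\beta,\\ [\Omega^{-\Gamma}/(2P),\ \Omega^{-\Gamma}/P],&\text{otherwise}.\end{cases}\tag{7}
$$

Set $v^0=0$ and $v^k=f_k(v^{k-1})$. Let $\chi$ be the first bit of $v^K$.

**Relays.** The last layer is extremely faint. Eleven relays carry its output to a polynomially small intensity: six increase the contrast and five increase the brightness. Start with $R_0=\log\Omega$ and $\theta_0=m_K\Omega^{2-\Gamma}$. For $1\le\nu\le11$, put

$$
\rho_\nu=\frac{R_{\nu-1}}{\sqrt T},\qquad
(R_\nu,Y_\nu)=\begin{cases}(T^{1/4}R_{\nu-1},\ \theta_{\nu-1}),&\nu\le6,\\(\rho_\nu,\ e^{-9\rho_\nu}),&\nu\ge7,\end{cases}
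\qquad\theta_\nu=Y_\nu e^{-3R_\nu}. \tag{8}
$$

Then $R_6=T^{5/2}\log T$, $R_{11}=\log T$, and $\theta_{11}=T^{-12}$. Since $\log(1/\theta_0)$ has the order of $R_6$,

$$
\log T\le\rho_\nu\le R_\nu\le T^{1/4}R_{\nu-1},\qquad Y_\nu\le e^{-9\rho_\nu},\qquad \Big|\log\frac{Y_\nu}{\theta_{\nu-1}}\Big|=O(R_{\nu-1}). \tag{9}
$$

Let $a_0$ be the pixel $(K,1,1)$. Relay $\nu$ has a pixel $a_\nu$ and a timer pixel $\tau_\nu$, which starts at $T^{-3}$. Within this relay, abbreviate

$$
a=a_\nu,\quad \tau=\tau_\nu,\quad \rho=\rho_\nu,\quad Y=Y_\nu,\quad R=R_{\nu-1},\quad \theta=\theta_{\nu-1},\quad w=w_{\nu-1},
$$

and put $\tilde x(t)=T^{-3}e^{-\rho t/T}$. Its three rays are

$$
\begin{gathered}
(T^{-2};\ u+T^2e^{-\rho/T}x_\tau),\qquad (Y;\ x_\tau+\tilde x(T-w/3)\,x_a/Y),\\
(\theta e^{-2R};\ u+x_{a_{\nu-1}}/\theta+e^{3R}x_a/\theta).
\end{gathered}\tag{10}
$$

We call $a_\nu$ *high* if $x_{a_\nu}\ge\theta_\nu e^{2R_\nu}$ throughout $[T-w_\nu,T]$, and *low* if $x_{a_\nu}\le\theta_\nu$ throughout that interval.

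**Output.** A background pixel $x_{\rm bg}$ starts at 1 and competes with a pixel $x_{\rm out}$. With $\gamma=15(\log T)/w_{11}$, the last two rays are

$$
(1;\ x_{\rm bg}+e^\gamma x_{\rm out}),\qquad(\gamma T^{-12};\ u+T^{11}x_{a_{11}}+T^{12}x_{\rm out}). \tag{11}
$$

## 3. Theoretical Results

All estimates below hold for both systems in (2), for large $T$, uniformly over data satisfying (7). We begin with three comparison rules.

**Proposition 1.** *Let $Q>0$, $g\ge1$, and $t_1\le t$. In each case, assume the stated bound on $q_j$ throughout $[t_1,t]$.*

*(i) If $q_j\le Q$, then $\log(x_j(t)/Q)\le e^{-(t-t_1)}\max\{0,\log(x_j(t_1)/Q)\}$.*

*(ii) If $q_j\le\max\{Q,x_j/g\}$, then $x_j(t)\le\max\{gQ,\ x_j(t_1)g^{-(t-t_1)}\}$.*

*(iii) If $q_j\ge\min\{Q,gx_j\}$, then $x_j(t)\ge\min\{Q/g,\ x_j(t_1)g^{t-t_1}\}$.*

*Proof.* For ML-EM, use induction on $t$. For the CIR system, $\frac{d}{dt}\log x_j=\log q_j-\log x_j$, which gives (i). In (ii), this derivative is at most $-\log g$ whenever $x_j\ge gQ$. In (iii), it is at least $\log g$ whenever $x_j\le Q/g$. ∎

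Besides its own ray, $x_*$ occurs in 24 rays, each of count at most $T^{-2}$. Therefore

$$
1\le u\le1+24/T \tag{12}
$$

at all times. We next show that the layers perform $K$ lookups in time $K+O(\sqrt T)$.

**Proposition 2.** *The pixel $a_0$ is high if $\chi=1$ and low if $\chi=0$.*

*Proof.* The rays of layer $k$ have total count at most $\Omega m_k/2$. Hence all layers together give $x_s$ a share of at most $\Omega^{-9\Gamma}$, and $q_s\le x_s/\Omega+\Omega^{-9\Gamma}$. Proposition 1(ii) with $g=\Omega/2$ gives

$$
x_s(t)\le\max\{\Omega^{1-9\Gamma},\ \delta(\Omega/2)^{-t}\}\le\delta.
$$

It follows from (4) that $r_s\ge1/(3\Omega)$, so $x_s(t)\ge\delta(3\Omega)^{-t}$. Consequently,

$$
\Omega^{4\Gamma}x_s\ge\Omega^2\quad(t\le3\Gamma),\qquad\quad \Omega^{4\Gamma}x_s\le\Omega^{-\Gamma}\quad(t\ge6\Gamma). \tag{13}
$$

For $j=(k,\ell,\beta)$, we have

$$
\frac{q_j}{m_k}=\varphi_j+\sum_{v:\,f_k(v)_\ell=\beta}\alpha_{j,v}\frac{\xi_j}{\xi_j+H_k(v)},\qquad \Omega^{-\Gamma}\le\varphi_j\le3\Omega^{-\Gamma}. \tag{14}
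$$

Indeed, the first ray in (6) contributes exactly $\Omega^{-\Gamma}$ to $\varphi_j$. The rays of $j$ in the second case of (7) together contribute at most that much. So do the rays of the next layer or, when $k=K$, of the first relay.

Write $z_j=\log_\Omega\xi_j$. The right-hand side of (14) lies in $[\Omega^{-\Gamma},3P]$, and $0\le\log\xi_j(0)\le T^{O(1)}$. By Proposition 1,

$$
z_j\ge-\Gamma\quad(t\ge0),\qquad\quad z_j\le1\quad(t\ge n). \tag{15}
$$

Let $d\ge1$. If every $H_k(v)$ in the sum (14) is at least $\Omega^{d+1}$ on $[t_1,t]$, then $q_j/m_k\le\max\{\Omega^{1-\Gamma},\Omega^{-d}\xi_j\}$. Hence

$$
z_j(t)\le\max\{1+d-\Gamma,\ z_j(t_1)-d(t-t_1)\}. \tag{16}
$$

If one of them is at most $\Omega^{-d-1/2}$ on $[t_1,t]$, then $q_j/m_k\ge\min\{\Omega^{-1},\Omega^d\xi_j\}$. Hence

$$
z_j(t)\ge\min\{-1-d,\ z_j(t_1)+d(t-t_1)\}. \tag{17}
$$

Call $(k,\ell,\beta)$ *selected* if $\beta=v^k_\ell$. Two observations drive the argument.

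- For a selected pixel, the sum (14) contains $v=v^{k-1}$, and $\Sigma_{k-1}(v^{k-1})$ involves only unselected pixels.
- For an unselected pixel, every $v$ in the sum differs from $v^{k-1}$, so $\Sigma_{k-1}(v)$ involves a selected pixel. In layer 1, this sum is empty.

We first claim that, for all $t\ge3\Gamma$,

$$
z_j\le2-\Gamma\ \text{ for unselected } j \text{ in odd layers},\qquad z_j\ge-2\ \text{ for selected } j \text{ in even layers}. \tag{18}
$$

By (13), (15), and (16) with $d=1$, every pixel in an odd layer satisfies $z_j\le2-\Gamma$ on $[n+\Gamma,3\Gamma]$. On that interval, $H_k(v^{k-1})\le b\Omega^{-2}$ for even $k$. Thus (17) gives the second bound in (18) by time $n+2\Gamma\le3\Gamma$.

Both bounds persist, by induction on $k$. For $k=1$, (16) applies to an empty sum. For even $k$, the bound on the preceding layer keeps $H_k(v^{k-1})\le b\Omega^{-2}$. For odd $k\ge3$, it keeps $H_k(v)\ge\Omega^2$ for all $v\ne v^{k-1}$. This proves (18).

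The remaining pixels carry the moving signal. Say that an odd layer has *amplitude* $\eta$ if its selected pixels satisfy $z_j\ge\eta-\Gamma$. Say that an even layer has amplitude $\eta$ if its unselected pixels satisfy $z_j\le1-\eta$.

Suppose that layer $k-1$ has amplitude $\eta\in[7,12n]$ from an integer time $t_1\ge6\Gamma$ onward, and put $d=\eta-6$. For odd $k$,

$$
H_k(v^{k-1})\le b\Omega^{5-\eta}+\Omega^{-\Gamma}\le\Omega^{-d-1/2}.
$$

For even $k$ and $v\ne v^{k-1}$, we have $H_k(v)\ge\Omega^{\eta-4}\ge\Omega^{d+1}$. By (15)–(17) and $\Gamma=24n$, layer $k$ therefore has amplitude

$$
\min\{12n,\ \Delta(\eta-6)\}\quad\text{from time }t_1+\Delta\text{ onward},\qquad\Delta=1,2. \tag{19}
$$

By (13), this also holds for layer 1, with $\eta=12n$ and $t_1=6\Gamma$.

Use $\Delta=2$ when $n$ divides $k$, and $\Delta=1$ otherwise. The amplitude falls from $12n$ to $6n+6$ over $n-1$ layers and is then restored to $12n$. Thus layer $K$ has amplitude at least $6n$ from time

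$$
6\Gamma+K+\lfloor K/n\rfloor=(1-\varepsilon)T+O(\sqrt T)\le T-w_0
$$

onward. Since $K$ is odd, $a_0$ is high if it is selected. Otherwise it is low by (18). ∎

Each relay inverts its input.

**Proposition 3.** *Let $1\le\nu\le11$. If $a_{\nu-1}$ is low, then $a_\nu$ is high. If $a_{\nu-1}$ is high, then $a_\nu$ is low, and moreover $x_{a_\nu}\le\max\{\delta,\theta_{\nu-1}\}$ on all of $[0,T]$.*

*Proof.* Use the abbreviations of (10). As long as $T^{-1}\le x_\tau/\tilde x\le2$ and $t\le T$, (9) and (12) give

$$
\frac1{1+26/T}\le e^{\rho/T}r_\tau\le1+e^{\rho/T}\frac{Y}{x_\tau}\le1+T^4e^{-7\rho}\le1+T^{-3}.
$$

Integrating or summing gives $e^{-26}\le x_\tau/\tilde x\le e^{1/T^2}$. The assumed bounds therefore never fail on $[0,T]$. It follows that the share of $a$ in the second ray of (10) lies within constant factors of

$$
\min\{Y,\ G(t)x_a\},\qquad\text{where}\quad G(t)=e^{\rho(t-T+w/3)/T}\ge e^{-\rho}. \tag{20}
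$$

Outside its relay, $a$ occurs in just one ray, belonging to the next relay or to (11). That ray has count at most $Y$ and gives $a$ a share of at most $e^{-\rho}x_a$. Put $t_1=\lceil T-w\rceil$.

Suppose that the input is high. For $t\le t_1$, we have $G=o(1)$, so

$$
q_a\le CGx_a+\theta e^{-2R}\le\max\{x_a,\theta\}.
$$

Hence $x_a\le\max\{\delta,\theta\}$ on $[0,t_1]$. Also $q_a\le2Y+\theta$ at all times, so Proposition 1(i) and (9) give $x_a(t_1)\le Ye^{CR}$.

From $t_1$ onward, the third ray of (10) gives $a$ at most $e^{-R}x_a$. Thus $r_a\le CG$. For $t\le T$, the mean of $\log G$ over $[t_1,t]$, or over the integers $t_1,\dots,t-1$, is at most $(\rho/T)(1/2-w/6)$. Since $w/T$ is constant and $\rho\to\infty$,

$$
x_a(t)\le x_a(t_1)e^{-c\rho(t-t_1)}.
$$

This proves the bound on all of $[0,T]$. For $t\ge T-w/6$, it also gives

$$
x_a\le Ye^{CR-cR\sqrt T}\le Ye^{-3R_\nu}=\theta_\nu,
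$$

so $a$ is low.

Now suppose that the input is low. By (20), $q_a\ge e^{-2\rho}\min\{Y,x_a\}$ at all times. Hence

$$
x_a(t)\ge\min\{\delta,Y\}e^{-2\rho t}\ge Ye^{-3R\sqrt T}\qquad(t\le T).
$$

From $t_1$ onward, the third ray of (10) gives

$$
q_a\ge\min\{\theta e^{-2R}/2,\ e^Rx_a/6\}.
$$

By Proposition 1(iii) and (9), $x_a\ge\theta e^{-3R}\ge Ye^{-CR}$ from time $t_1+O(\sqrt T)$ onward.

On $[T-w/4,T]$, we have $G\ge e^{\rho w/(12T)}$. Apply Proposition 1(iii) to (20), with $Q=cY$ and $g=e^{\rho w/(13T)}$. After a further time $O(R/\rho)=O(\sqrt T)$, we obtain

$$
x_a\ge Q/g\ge Ye^{-\rho}\ge\theta_\nu e^{2R_\nu}.
$$

This holds throughout $[T-w/6,T]$, so $a$ is high. ∎

The last relay decides whether the background keeps its activity.

**Proposition 4.** *There are a matrix $A$ with unit column sums, with $N\le J\le2N$ and $I\le T^{O(1)}$, and a pixel set $\mathcal R$ with the following property. Its data consist of the counts $m_k\alpha_{j,v}$ and of fixed positive counts. Whenever (7) holds, $\sum_iy_i=1+o(1)$, and both systems (2), started at $(1,\dots,1)$, satisfy*

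$$
\sum_{j\in\mathcal R}x_j(T)=1-\chi+o(1). \tag{21}
$$

*Proof.* First use the rays and initial values of Section 2. Put $w=w_{11}$ and $\zeta=\log_T(x_{\rm out}/x_{\rm bg})$, so that $\zeta(0)=14-30T/w$. By (11),

$$
q_{\rm bg}=\frac1{1+e^\gamma T^\zeta},\qquad
\frac{r_{\rm out}}{r_{\rm bg}}=e^\gamma+\gamma\,\frac{x_{\rm bg}+e^\gamma x_{\rm out}}{u+T^{11}x_{a_{11}}+T^{12}x_{\rm out}}. \tag{22}
$$

Thus $x_{\rm bg}\le1$, and $\zeta$ always increases at a rate of at least $15/w$. While $\zeta\le-1/2$, Proposition 1 gives $x_{\rm bg}=1-o(1)$, and the rate is at most $(30+o(1))/w$.

If $\chi=0$, Propositions 2 and 3 show that $a_{11}$ is high. At time $T-w$, we have $\zeta\le-16+o(1)$. Afterward $T^{11}x_{a_{11}}\ge T$, so the rate is $(15+o(1))/w$. Hence $\zeta(T)\le-1+o(1)$ and $x_{\rm bg}(T)=1-o(1)$.

If $\chi=1$, then $a_{10}$ is high, so $x_{a_{11}}\le T^{-12}$ throughout $[0,T]$. The rate is then $(30-o(1))/w$ while $\zeta\le-13$. Thus $\zeta$ reaches $-13$ by time $T-(9/10-o(1))w$, and $\zeta\ge1/4$ on $[T-w/100,T]$. On that interval $q_{\rm bg}\le T^{-1/4}$, and Proposition 1(i) gives $x_{\rm bg}(T)=o(1)$.

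It remains to normalize the problem. Every initial value is an integer multiple of $\delta$. Replace each pixel by that many copies, with identical columns and initial value $\delta$. The copies have equal factors $r_j$, so their sum evolves as the original pixel did. Let $\mathcal R$ consist of the $N$ background copies. There are $o(N)$ other pixels.

Multiply all forms by a constant so small that every column sum is below one. This changes no share. Complete each column sum to one by adding a ray that sees only that pixel. With zero counts, these rays do not affect (1). For fixed $T$, the image $x(T)$ is continuous in the counts, uniformly over the compact set (7). We may therefore give these rays a common small positive count and retain (21).

Finally, $r(Nx)=r(x)/N$. Changing the initial image from $(\delta,\dots,\delta)$ to $(1,\dots,1)$ leaves the later ML-EM iterates unchanged. It multiplies the CIR image at time $T$ by $N^{e^{-T}}=1+o(1)$. ∎

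We now bound what can be learned about $\chi$ in fewer than $K$ rounds. The argument follows the pattern of [13].

**Proposition 5.** *Let $f_1,\dots,f_K$ be independent uniformly random maps, and let player $k$ know $f_k$. In each round, players $K,K-1,\dots,1$, in this order, each write $B$ bits on a public board. Public randomness is allowed. After $K-1$ rounds, any guess of $\chi$ from the board is correct with probability at most $1/2+K^2\sqrt{B/P}$.*

*Proof.* Fix the public randomness. At every moment, the tuples of maps consistent with the board form a product set. The maps are therefore conditionally independent, and a message changes only the conditional law of its author's map.

Let $\Pi_t$ be the board after $t$ rounds. Let $D_t$ be the expected total variation distance between the law of $v^{t+1}$ given $\Pi_t$ and the uniform law. Then $D_0=0$.

For $1\le t\le K-1$, let $\Pi'$ be the board in round $t$ just after player $t+1$ has written. The law of $v^t$ given $\Pi'$ equals its law given $\Pi_{t-1}$. The law of $f_{t+1}$ given $(\Pi_t,v^t)$ equals its law given $\Pi'$. Let $d(v)\in[0,1]$ be the distance from uniform of $f_{t+1}(v)$ given $\Pi'$. By convexity of total variation,

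$$
D_t\le\mathbb E\,d(v^t)\le D_{t-1}+\frac1P\sum_v\mathbb E\,d(v).
$$

The $P$ values $f_{t+1}(v)$ are independent. Their mutual informations with $\Pi'$ therefore sum to at most the entropy of $\Pi'$, which is at most $K^2B$. By Pinsker's and Jensen's inequalities, the last term is at most $K\sqrt{B/P}$. Hence $D_{K-1}\le K^2\sqrt{B/P}$, which proves the claim. ∎

Our main result follows.

**Theorem 6.** *Fix $\varepsilon\in(0,1/2)$ and an integer $p\ge1$. For every sufficiently large integer $T$, there are a nonnegative matrix $A$ with unit column sums and $I,J\le T^{C(\varepsilon,p)}$, a pixel set $\mathcal R$, and a set $\mathcal Y$ of positive data vectors with $|\sum_iy_i-1|\le\varepsilon$, for which the following holds.*

*Let $x(T)$ be either the CIR image at time $T$ or the $T$th ML-EM iterate, started at $(1,\dots,1)$. Suppose that a method with linear or sequential access estimates $\sum_{j\in\mathcal R}x_j(T)$ to within $1/2-\varepsilon$, with probability at least $1/2+\varepsilon$, for every $y\in\mathcal Y$. Then its worst-case number of rounds exceeds $(1-\varepsilon)T$.*

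*In particular, this holds for approximating $x(T)$ to within $1/2-\varepsilon$ in the $\ell^1$ norm. For the ML-EM iterate, $T$ rounds of linear access give the exact answer.*

*Proof.* Take the problem of Proposition 4, and let $\mathcal Y$ contain all data that encode some tuple of maps. List the fixed counts first, followed by the variable counts of layers $K,K-1,\dots,1$.

Suppose that a method uses at most $(1-\varepsilon)T$ rounds, and hence at most $K-1$. By (21), it determines $\chi$ with probability at least $1/2+\varepsilon$. Choose the maps uniformly at random. Let $\bar y$ be the vector of variable counts given by the midpoints of the intervals in (7).

For sequential access, run the method on these counts. Player $k$ processes layer $k$ and writes the resulting memory contents on the board. This is a protocol as in Proposition 5, with $B=J^p$.

For linear access, one exact real number could reveal all the maps, so we add noise. Use the variable counts $\bar y+\sigma Z$, where $Z$ is a standard Gaussian vector and $\sigma=m_K\Omega^{-\Gamma-1}$. Every allowed interval for a count has half-width at least $\sigma\Omega/(4P)$. The noisy data therefore encode the same maps with probability $1-o(1)$. Extend the method arbitrarily to other data, within the same query limits.

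Subtract the known contribution of the fixed counts from each functional. By Gram-Schmidt orthogonalization, dropping redundant queries, we may assume that all functionals are orthonormal. Each functional $\psi$ is determined by earlier answers and the method's randomness. Conditional on these and on the maps, its answer is Gaussian with mean $\psi^\top\bar y$ and variance $\sigma^2$.

The players simulate a round as follows. For each functional, player $k$ writes the contribution of layer $k$ to $\psi^\top\bar y$, rounded to a multiple of $\sigma/\Omega$. This contribution has absolute value at most one, so it takes $O(\log(\Omega/\sigma))=O(T^3)$ bits. The simulated answer is the sum of these numbers plus a fresh public Gaussian variable of variance $\sigma^2$.

Its conditional law is within total variation distance $K/\Omega$ of the true one. Over all queries, the distance is at most $K^2J^p/\Omega=o(1)$. We thus obtain a protocol with $B=O(J^pT^3)$ that succeeds with probability at least $1/2+\varepsilon-o(1)$.

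In both cases, $J\le2N$ and $P\ge N^{p+1}$ give

$$
K^2\sqrt{B/P}=O\big(T^{7/2}N^{-1/2}\big)=o(1),
$$

contradicting Proposition 5. The last assertion of the theorem follows by running ML-EM. ∎

## 4. Discretization

The factor $r(x)$, its versions on subsets, the log-likelihood, and their derivatives in $x$ are all affine in $y$. Theorem 6 therefore covers explicit RK and multistep methods, extrapolation, momentum, adaptive step selection, and Newton iterations for implicit methods. Evaluating any fixed power of $J$ such quantities in parallel still counts as one round. Sequential access also allows nonlinear processing of the counts, subject to the memory bound.

**Corollary 7.** *Fix an explicit additive or multiplicative RK method with $S$ stages and a step size $h>S$. For every sufficiently large integer $T$, there is a problem with unit column sums, uniform initial image, and total count $1+o(1)$ on which the method fails to approximate the CIR image at time $T$ to within $1/3$ in $\ell^1$. This holds for any rule that forms the output from the first $\lceil T/h\rceil$ steps. The system $y=Ax$ can be taken to be consistent, with a unique and positive solution.*

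*Proof.* The method uses at most $S\lceil T/h\rceil$ evaluations. Apply Theorem 6 with $\varepsilon<\min\{1/6,\,1-S/h\}$ to obtain a problem $(A,y)$ on which it fails.

The single-pixel rays have positive counts. The log-likelihood therefore has a unique maximizer $e$, which is positive and satisfies $r_j(e)=1$ for all $j$. Put

$$
A'_{ij}=A_{ij}\,y_i/(Ae)_i.
$$

Then $A'$ has unit column sums and full column rank, and $A'e=y$. Scaling rows does not change (1). Hence neither the CIR solution nor the RK steps change when $A$ is replaced by $A'$. ∎

The case $S=1$ is power-based ML-EM with any fixed power above one. The failure occurs on problems for which [5, Theorem 3] guarantees monotone decrease of the cross-entropy along the CIR solution. For comparison, the experiments of [5] use $h=2.2$. The Euler method then spends about $0.45$ evaluations per unit time, and the three-stage method about $1.36$. Only the latter meets the necessary condition above.

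For ordered subsets, linear access counts each subiteration as a round. The theorem thus bounds the number of successive subiterations. It does not exclude the usual saving of OS-EM, which comes from making each of them cheaper.

## 5. Concluding Remarks

We proved that following ML-EM or its continuous analog to time $T$ requires $(1-o(1))T$ rounds of data access in the worst case, in the two models of Section 2. Under linear access, ML-EM is consequently an asymptotically optimal way to compute its own iterates, even when only a coarse approximation is wanted. For the CIR system we proved the same lower bound, but no matching upper bound for all problems.

The result concerns the early-stopped image and does not limit how quickly other methods can increase the likelihood. It shows that any guarantee of reproducing that image with a fixed fraction fewer backprojections must use further structure of the scanner or the data. Whether Radon geometry, or a polynomial bound on the ratios of the counts, is enough for such a guarantee remains open.

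## References

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Transactions on Medical Imaging*, vol. 1, pp. 113–122, 1982.

[2] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Transactions on Medical Imaging*, vol. 13, pp. 601–609, 1994.

[3] E. Tanaka, "A fast reconstruction algorithm for stationary positron emission tomography based on a modified EM algorithm," *IEEE Transactions on Medical Imaging*, vol. 6, pp. 98–105, 1987.

[4] D. Hwang and G. L. Zeng, "Convergence study of an accelerated ML-EM algorithm using bigger step size," *Physics in Medicine and Biology*, vol. 51, pp. 237–252, 2006.

[5] K. Tateishi, Y. Yamaguchi, O. M. Abou Al-Ola, and T. Yoshinaga, "Continuous analog of accelerated OS-EM algorithm for computed tomography," *Mathematical Problems in Engineering*, vol. 2017, Article ID 1564123, 2017.

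[6] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Foundations and Trends in Theoretical Computer Science*, vol. 9, pp. 125–210, 2014.

[7] P. J. van der Houwen and B. P. Sommeijer, "On the internal stability of explicit, m-stage Runge-Kutta methods for large m-values," *ZAMM*, vol. 60, pp. 479–485, 1980.

[8] R. Badeau, N. Bertin, and E. Vincent, "Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization," *IEEE Transactions on Neural Networks*, vol. 21, pp. 1869–1881, 2010.

[9] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework," arXiv:2610.16335, 2026.

[10] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, vol. 194, pp. 41–83, 2022.

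[11] D. W. Berry, G. Ahokas, R. Cleve, and B. C. Sanders, "Efficient quantum algorithms for simulating sparse Hamiltonians," *Communications in Mathematical Physics*, vol. 270, pp. 359–371, 2007.

[12] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Proceedings of COLT*, 2019.

[13] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, pp. 211–219, 1993.

[14] S. Guha and A. McGregor, "Tight lower bounds for multi-pass stream computation via pass elimination," in *Proceedings of ICALP*, 2008.

[15] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proceedings of SODA*, 2013.

[16] N. F. Goncalves and H. J. De Man, "NORA: a racefree dynamic CMOS technique for pipelined logic structures," *IEEE Journal of Solid-State Circuits*, vol. 18, pp. 261–266, 1983.
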